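# LIMITS OF ROBUST ESTIMATION OF THE INTERCEPT UNDER HETEROSCEDASTIC ASYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

Víšek stated that the least weighted squares remain consistent under bounded heteroscedasticity, without symmetry of the errors, once the coefficients are identified in the homoscedastic model. We ask which robust identification conditions can support such a theorem. Let the errors be centred by a translation-equivariant functional, defined on a connected open set of smooth positive densities and locally Lipschitz in total variation. We prove that some estimator of the intercept is consistent for all finitely valued scale sequences with average tending to one if and only if the functional is a quantile. When total variation is weighted by $(1+|x|)^q$, $0\le q<1$, we find the sharp efficiency bound at the normal law for functionals with this consistency property that centre the normal law correctly. It is $2/\pi$ for $q=0$. We also show that Víšek's theorem fails in the location model for every nonconstant weight function it admits.

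*Keywords:* robustness, heteroscedasticity, identifiability, quantiles, efficiency bound, least weighted squares

*Classification:* 62F35, 62J05, 62E10

## 1. BASIC FRAMEWORK AND CENTRING THE ERRORS

Throughout, $\varphi$ is the standard normal density and $Z$ is a standard normal variable. We consider the model

$$Y_i=X_i'\beta^0+e_i,\qquad e_i=\sigma_iU_i,\qquad i=1,\dots,n. \tag{1}$$

The $U_i$ are i.i.d. with density $f$, and the scales $\sigma_i>0$ are unknown constants. The $X_i\in R^p$ are i.i.d., independent of the errors, and have first coordinate 1. The matrix $EX_1X_1'$ is finite and nonsingular. For $p=1$ this is the *location model*.

Put $r_i(\beta)=Y_i-X_i'\beta$ and $F^{(n)}_\beta(r)=n^{-1}\#\{j:|r_j(\beta)|<r\}$. The normal equations of the *least weighted squares* (LWS) are

$$\sum_{i=1}^n w\big(F_\beta^{(n)}(|r_i(\beta)|)\big)\,X_i\,r_i(\beta)=0. \tag{2}$$

Theorem 2.8 of Víšek [12] asserts that all solutions of (2) are weakly consistent under the following conditions.

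- **$\mathcal C1'$.** The function $w:[0,1]\to[0,1]$ is nonincreasing and Lipschitz, with $w(0)=1$.
- **$\mathcal C2$.** The density $f$ is bounded, with mean zero and variance one. The $\sigma_i$ are bounded away from $0$ and $\infty$, and $X_1$ has a moment of order above two.
- **$\mathcal C3$.** The population version of (2) with $\sigma_i\equiv1$ has the unique root $\beta^0$, and $n^{-1}\sum_{i\le n}\sigma_i\to1$.

The notable feature is that $f$ need not be symmetric, while the identification condition concerns $f$ alone and not its scale mixtures. We study how far any estimator can go in this direction.

The closest earlier results concern particular estimators. Carroll and Welsh [3], Portnoy and Welsh [9], and Baldauf and Santos Silva [1] point out that skewness combined with heteroscedasticity can make robust M-estimators inconsistent. Tasche [11] proves Fisher consistency of least quantile regression under heteroscedasticity for symmetric unimodal errors. Known characterizations of quantiles rest on other axioms, such as equivariance under all increasing continuous maps [5]. Functionals with convex level sets are studied in [13, 14]. Convexity of level sets concerns mixtures of arbitrary laws with a common centre. Model (1) only mixes rescalings of a single law, so that convexity is not available here.

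We first fix a class of densities. Let $\mathcal E$ consist of all $u\in C^2(R)$ such that $(1+x^2)^2u^{(j)}(x)$ has a finite limit as $|x|\to\infty$, for $j=0,1,2$. With the norm

$$\|u\|=\max_{j\le2}\sup_x(1+x^2)^2|u^{(j)}(x)|$$

it is a separable Banach space. Put $\mathcal E_0=\{u\in\mathcal E:\int u=0\}$. Let $\mathcal F$ be the set of strictly positive probability densities in $\mathcal E$, and let $\mathcal F_+$ consist of those with $\lim x^4f(x)>0$. The set $\mathcal F_+$ is convex, dense in $\mathcal F$, and open in the hyperplane $\varphi+\mathcal E_0$. Neighbourhoods always refer to $\|\cdot\|$.

For $0\le q<1$, let $\mathcal L_q$ be the weighted $L^1$ space with norm

$$\|u\|_q=\int(1+|x|)^q|u(x)|\,dx.$$

Thus $\|\cdot\|_0$ is the total variation norm. Define shifts, dilations and mixtures of dilations by

$$S_cu(x)=u(x-c),\qquad D_tu(x)=e^{-t}u(e^{-t}x),\qquad D_\mu u=\int D_tu\,d\mu(t).$$

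The groups $S_c$ and $D_t$ are strongly continuous on $\mathcal E$ and on $\mathcal L_q$. They preserve integrals, and

$$(D_tu)'=e^{-t}D_tu',\qquad \|D_tu\|_q\le\max(1,e^{qt})\|u\|_q. \tag{3}$$

**Definition 1.1.** A *centre* is a map $T:\mathcal D\to R$ with $T(S_cf)=T(f)+c$, whose domain $\mathcal D\subset\mathcal F$ is nonempty, relatively open and translation invariant. It is *$q$-robust* if each point of $\mathcal D$ has a neighbourhood on which, for some $L$,

$$|T(f_1)-T(f_2)|\le L\|f_1-f_2\|_q. \tag{4}$$

We write $\mathcal D_+=\mathcal D\cap\mathcal F_+$.

For $q=0$, condition (4) is a locally uniform version of bounded influence. The domain may be just the translates of a tiny neighbourhood of $\varphi$, which accommodates redescending estimators. We assume no estimating equation, monotonicity, differentiability or scale equivariance.

**Definition 1.2.** A scale sequence is *admissible* if it takes finitely many values and $n^{-1}\sum_{i\le n}\sigma_i\to1$. A centre $T$ is *estimable* if some sequence of estimators converges in probability to the intercept $\beta_1^0$ for every $\beta^0$, every admissible sequence, and every $f\in\mathcal D$ with $T(f)=0$.

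Here $T(f)=0$ is the identification condition, and no moment of $f$ is prescribed. Remark 2.6 treats the additional restriction $Ee_i=0$.

The standard examples are quantiles [7] and their power-loss analogues [4]. Put $\rho(x)=|\tau-I\{x<0\}|\,|x|^{1+q}$, where $0<\tau<1$. Let $T_{q,\tau}(f)$ minimize $\int\rho(x-c)f(x)\,dx$ over $c$.

**Lemma 1.3.** The centre $T_{q,\tau}$ is $q$-robust and estimable on $\mathcal F$.

*Proof.* It is the zero of $\Xi(f,c)=\int\rho'(x)f(x+c)\,dx$. The derivative $\partial_c\Xi=-\int f(x+c)\,d\rho'(x)$ is negative and jointly continuous. Moreover, $|\Xi(f_1,c)-\Xi(f_2,c)|\le2(1+|c|)^q\|f_1-f_2\|_q$. This gives (4).

Now let $T_{q,\tau}(f)=0$. By homogeneity of $\rho$, for each $\sigma>0$ the function $b\mapsto E\rho(\sigma U_1-X_1'b)$ has its unique minimum at $0$. Every subsequence has a further subsequence along which the frequencies of the scale values converge. Along it, the convex function $n^{-1}\sum\rho(r_i(\beta))$ converges pointwise in probability to a function uniquely minimized at $\beta^0$. By convexity, its minimizers converge to $\beta^0$ in probability. □

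Theorem 2.4 shows that quantiles are the only estimable 0-robust centres with connected domain. Theorem 3.1 shows that $T_{q,1/2}$ is the most efficient at $\varphi$ among the estimable $q$-robust centres with $T(\varphi)=0$. Theorem 4.2 gives the counterexample to [12] in the location model.

## 2. ESTIMABLE CENTRES WITH BOUNDED INFLUENCE ARE QUANTILES

Estimability will be used only through the next lemma.

**Lemma 2.1.** Let $T$ be estimable, and let $f_1,f_2\in\mathcal D$ satisfy $T(f_1)=T(f_2)=0$. Let $H_1,H_2$ be finitely supported probability measures with $\int e^tdH_1=\int e^tdH_2$. If $D_{H_2}f_2=S_cD_{H_1}f_1$, then $c=0$.

*Proof.* Since $D_tS_c=S_{e^tc}D_t$, a common dilation reduces the claim to the case $\int e^tdH_j=1$. Draw the $\log\sigma_i$ independently from $H_j$. Almost every resulting sequence is admissible. By dominated convergence, the estimator is therefore consistent when the errors are i.i.d. with density $D_{H_j}f_j$.

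Set all slopes to zero. The first model with intercept $c$ and the second with intercept $0$ give the data the same law. Hence $c=0$. □

Let $T$ be $q$-robust. Call $f\in\mathcal D_+$ *regular* if $T$ is Gâteaux differentiable at $f$ along $\mathcal E_0$. By Lemma A.1, all points outside a Haar null set are regular. Shifts of regular points are regular.

By (4) and the Hahn–Banach theorem, the derivative at a regular point has the form $v\mapsto\int\psi v$ with $|\psi(x)|\le L(1+|x|)^q$. Let $f_c\in\mathcal D$ satisfy $f_c\to f$ in $\mathcal E$ and $(f_c-f)/c\to v$ in $\mathcal L_q$ as $c\to0$. Then

$$\frac{T(f_c)-T(f)}c\to\int\psi v. \tag{5}$$

To see this, approximate $v$ in $\mathcal L_q$ by $u\in\mathcal E_0$ and use (4) to compare $f_c$ with $f+cu$.

For regular $f$ with $T(f)=0$, put

$$\chi(t)=-\int\psi\,D_tf'.$$

This function is continuous, and $|\chi(t)|\le C\max(1,e^{qt})$ by (3). Applying (5) to $S_cf$ gives $\chi(0)=1$.

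The main idea is to mix $f$ over scales, shift the mixture, and then undo the mixing. Identifiability forces the centre to move in the direction of the shift, whatever the mixing law. The resulting inequalities are very restrictive.

**Lemma 2.2.** Let $T$ be $q$-robust and estimable, and let $f$ be regular with $T(f)=0$. For all $t\le0$, $h>0$ and integers $j\ge1$,

$$\sum_{k=0}^j\binom jk(-e^{-qh})^k\chi(t+kh)\ge0. \tag{6}$$

In particular, $\chi(t)\ge e^{qt}$ for $t\le0$.

*Proof.* Let $\mu$ be a finitely supported signed measure which is nonnegative on $(-\infty,0)$, nonpositive on $(0,\infty)$, and has no mass at $0$. We first prove that

$$-\int\psi\,\exp(D_\mu)f'\ge0. \tag{7}$$

The measure $d\nu(t)=d\mu(t)/(e^{-t}-1)$ is nonnegative. Put $d\tilde\nu=e^{-t}d\nu$, so that $\tilde\nu-\nu=\mu$. Take an integer $m$ larger than the operator norms of $D_\nu$ on $\mathcal E$ and on $\mathcal L_q$. For $0\le\theta\le1$, set

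$$B_\theta=\left(\frac{I+\theta D_\nu/m}{1+\theta\nu(R)/m}\right)^m.$$

Then $B_\theta=D_{H_\theta}$ for a finitely supported probability measure $H_\theta$. By the Neumann series, $B_\theta$ is invertible on both spaces, and its inverse is norm continuous in $\theta$. Define

$$f_{\theta,c}=B_\theta^{-1}S_cB_\theta f.$$

This element of $\mathcal E$ has integral one, is jointly continuous in $(\theta,c)$, and equals $f$ when $c=0$. For small $c>0$ it therefore belongs to $\mathcal D_+$ for all $\theta\in[0,1]$.

Since $B_\theta f_{\theta,c}=S_cB_\theta f$, Lemma 2.1 gives $T(f_{\theta,c})\ne0$. At $\theta=0$ we have $T(f_{0,c})=c>0$. By continuity in $\theta$, it follows that $T(f_{1,c})>0$.

By (3), as $c\downarrow0$,

$$\frac{f_{1,c}-f}{c}\to-B_1^{-1}(B_1f)'=-(I+D_\nu/m)^{-m}(I+D_{\tilde\nu}/m)^mf'\quad\text{in }\mathcal L_q.$$

By (5), the integral of this limit against $\psi$ is nonnegative. Dilations commute, so as $m\to\infty$ the operator product converges in norm to $\exp(D_{\tilde\nu}-D_\nu)=\exp(D_\mu)$. This proves (7).

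Now fix $t<0$ and $0<a<e^{-qh}$, and take

$$\mu=N\delta_{t/N}-j\sum_{k=1}^K\frac{a^k}{k}\delta_{kh}.$$

The operator $aD_h$ has norm less than one on $\mathcal L_q$. Hence, as $K\to\infty$,

$$\exp(D_\mu)\to\exp(ND_{t/N})(I-aD_h)^j.$$

Multiplying (7) by $e^{-N}$, we obtain

$$E\sum_{k=0}^j\binom jk(-a)^k\chi(tP_N/N+kh)\ge0,$$

where $P_N$ is Poisson with mean $N$. The function $\chi$ is continuous and bounded on left half-lines. We may thus let $N\to\infty$ and then $a\uparrow e^{-qh}$. This gives (6) for $t<0$, and by continuity for $t=0$. For the last assertion take $j=1$ and $h=-t$. □

To recover $\psi$ we need a nondegeneracy condition. For $u\in\mathcal E$ and $c,\xi\in R$, put

$$M_\pm(u,c,\xi)=\int_0^\infty u(c\pm x)x^{i\xi}dx,\qquad \dot M_\pm(u,c,\xi)=\int_0^\infty u'(c\pm x)x^{i\xi}dx,$$

$$\Delta(u,c,\xi)=M_+\dot M_--M_-\dot M_+. \tag{8}$$

Call $f\in\mathcal D_+$ *nondegenerate* if $\Delta(f,T(f),\xi)\neq0$ for every real $\xi$. This property is invariant under shifts. Lemma A.3 shows that, for 0-robust $T$, it holds outside a Haar null set.

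**Lemma 2.3.** Let $T$ be 0-robust and estimable. Let $f$ be regular and nondegenerate with $T(f)=0$, and put $\tau=\int_{-\infty}^0f$. Up to an additive constant,

$$\psi(x)=\frac{\tau-I\{x<0\}}{f(0)}\quad\text{almost everywhere.} \tag{9}$$

*Proof.* Fix $h>0$ and put $d(t)=\chi(t)-\chi(t+h)$. The cases $j=1,2$ of (6) give $d(t)\ge0$ and $d(t)\ge d(t+h)$ for $t\le0$. Therefore, for $t\le0$ and every $K$,

$$0\le Kd(t)\le\sum_{k=0}^{K-1}d(t-kh)\le2\sup|\chi|,$$

since the sum telescopes. Hence $d(t)=0$. As $h$ was arbitrary,

$$-\int\psi D_tf'=1\quad\text{for all }t\in R. \tag{10}$$

Next, subtract a constant from $\psi$ so that $\int\psi f=0$, and put $\kappa(t)=\int\psi D_tf$. Given $s<0<t$, let $\nu$ be the probability measure on $\{s,t\}$ with $\int e^xd\nu(x)=1$. For small $\varepsilon>0$, the density $g=(1-\varepsilon)f+\varepsilon D_\nu f$ lies in $\mathcal D$. Apply Lemma 2.1 with

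$$f_1=S_{-T(g)}g,\quad H_1=\delta_0,\quad f_2=f,\quad H_2=(1-\varepsilon)\delta_0+\varepsilon\nu.$$

It gives $T(g)=0$. Differentiating in $\varepsilon$ yields $\int\kappa\,d\nu=0$, that is,

$$\frac{\kappa(s)}{e^s-1}=\frac{\kappa(t)}{e^t-1}.$$

Since $\kappa$ is bounded, letting $t\to\infty$ shows that this common value is zero. Thus

$$\int\psi D_tf=0\quad\text{for all }t\in R. \tag{11}$$

The right side of (9) also satisfies (10) and (11). Its difference $\zeta$ from $\psi$ is therefore a bounded function that annihilates every $D_tf$ and every $D_tf'$.

Pass to logarithmic coordinates by setting

$$\zeta_\pm(s)=\zeta(\pm e^{-s}),\qquad a_\pm(s)=e^sf(\pm e^s),\qquad b_\pm(s)=e^sf'(\pm e^s).$$

Then $a_\pm,b_\pm\in L^1(R)$, and

$$\zeta_+*a_++\zeta_-*a_-=0,\qquad \zeta_+*b_++\zeta_-*b_-=0.$$

Elimination gives $\zeta_\pm*k=0$, where $k=a_+*b_--a_-*b_+$. The Fourier transform $\int e^{i\xi s}k(s)\,ds=\Delta(f,0,\xi)$ has no real zero. Wiener's theorem [10, Chapter 9] says that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1(R)$. Hence $\zeta_\pm=0$ almost everywhere. □

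**Theorem 2.4.** Let $T$ be a 0-robust centre with connected domain $\mathcal D$. Then $T$ is estimable if and only if there is $\tau\in(0,1)$ such that $T(f)$ is the $\tau$-quantile of $f$ for every $f\in\mathcal D$.

*Proof.* Sufficiency follows from Lemma 1.3. For necessity, consider the locally Lipschitz function

$$Q(f)=\int_{-\infty}^{T(f)}f(x)\,dx.$$

Let $f$ be regular and nondegenerate. After a shift we may assume $T(f)=0$. By (9), for every $v\in\mathcal E_0$,

$$\partial_vQ(f)=\int_{-\infty}^0v+f(0)\int\psi v=\tau\int v=0.$$

By Lemmas A.1 and A.3, this holds outside a Haar null subset of $\mathcal D_+$. Lemma A.2, applied to $Q$ and $-Q$, shows that $Q$ is constant on every convex open subset of $\mathcal D_+$.

Each point of $\mathcal D$ lies in an open ball $B$ with $B\cap\mathcal F\subset\mathcal D$. The set $B\cap\mathcal F_+$ is convex and dense in $B\cap\mathcal F$. So $Q$ is locally constant on $\mathcal D$, and hence constant. □

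**Remark 2.5.** The Lipschitz condition cannot be replaced by a local Hölder condition with any exponent below one. Splitting the integral at $|x|=r\ge1$ gives

$$\|u\|_q\le C\big(r^q\|u\|_0+r^{q-3}\|u\|\big).$$

For $q>0$, the estimable centre $T_{q,1/2}$ is therefore locally Hölder in total variation with exponent $1-q/3$. It is not a quantile.

**Remark 2.6.** If $Ee_i=0$ is also imposed, least squares are consistent. This restriction does not help globally defined robust centres, however. Let $T$ be 0-robust and $\|\cdot\|_0$-continuous on all of $\mathcal F$. Suppose that $T(D_Hf)=0$ whenever $T(f)=0$, $f$ *has mean zero*, and $H$ is a finitely supported probability measure with $\int e^tdH=1$. Then $T$ is a quantile.

Indeed, take any $f$ with $T(f)=0$ and let $m$ be its mean. The density $(1-\varepsilon)f+\varepsilon S_{a/\varepsilon}f$ has mean $m+a$. Its centre tends to $0$ as $\varepsilon\to0$, uniformly in $a$. For small $\varepsilon$, some $a\in[-m-1,-m+1]$ therefore makes the mean and the centre equal. Recentring and letting $\varepsilon\to0$ gives $T(D_Hf)=0$. This implies the conclusion of Lemma 2.1, which is all that the proof of necessity used.

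Each admissible sequence is bounded, but as in $\mathcal C2$ no bound is fixed in advance. Example A.4 shows that Theorem 2.4 fails if one is fixed.

## 3. A LOSS OF EFFICIENCY IS UNAVOIDABLE

Under symmetry, bounded influence is compatible with efficiency arbitrarily close to one at the normal law [8]. For estimable centres this is no longer so. The influence function of $T_{q,1/2}$ at $\varphi$ and its variance are

$$\psi_q(x)=\frac{\operatorname{sgn}(x)|x|^q}{E|Z|^{1+q}},\qquad V_q=E\psi_q^2(Z)=\frac{\sqrt\pi\,\Gamma(q+\frac12)}{2\,\Gamma(1+\frac q2)^2}.$$

In particular, $V_0=\pi/2$. Below, functions inside $E$ are evaluated at $Z$.

**Theorem 3.1.** Let $0\le q<1$. Let $T$ be $q$-robust and estimable, with $\varphi\in\mathcal D$ and $T(\varphi)=0$.

(i) For every neighbourhood $\mathcal U$ of $\varphi$ in $\mathcal D$ and all estimators $\hat T_n$ based on $n$ i.i.d. observations,

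$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal U}\ n\,E_f\big(\hat T_n-T(f)\big)^2\ge V_q.$$

(ii) Suppose that $T$ has an influence function $\psi\in L^2(\varphi)$, meaning that $\frac d{dc}T((1+cs)\varphi)|_{c=0}=E\psi s$ for every Schwartz function $s$ with $Es=0$. Then

$$E\psi^2\ge V_q+E(\psi-\psi_q)^2.$$

Thus the least possible value of $E\psi^2$ is $V_q$, and $T_{q,1/2}$ attains it.

*Proof.* Let $\mathcal S$ be the set of finite sums $s(x)=x\sum_ka_ke^{-\lambda_kx^2}$ with $a_k,\lambda_k>0$. We have

$$-D_t\varphi'(x)=e^{-2t}xe^{-\lambda x^2}\varphi(x),\qquad\lambda=(e^{-2t}-1)/2.$$

So for $s\in\mathcal S$, the function $v=s\varphi\in\mathcal E_0$ can be written as $v=-\sum_kb_kD_{t_k}\varphi'$ with $b_k>0$ and $t_k<0$. By homogeneity of $\psi_q$,

$$\gamma:=E\psi_qs=\sum_kb_ke^{qt_k}.$$

Let $f$ be a regular point near $\varphi$, with derivative represented by $\psi_f$. Lemma 2.2, applied to $S_{-T(f)}f$, gives

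$$\int\psi_fv_f\ge\gamma,\qquad\text{where } v_f=-\sum_kb_kS_{T(f)}D_{t_k}S_{-T(f)}f'.$$

As $f\to\varphi$ we have $\|v_f-v\|_q\to0$, while $|\psi_f(x)|\le L(1+|x|)^q$ with a common $L$. Given $\varepsilon\in(0,\gamma)$, it follows that $\partial_vT(f)\ge\gamma-\varepsilon$ at all regular points in some ball around $\varphi$.

Fix $f_*\in\mathcal F_+$. Apply Lemma A.2 along $c\mapsto(1-\eta)(\varphi+cv)+\eta f_*$ and let $\eta\downarrow0$. For some $\delta>0$, the Lipschitz function $\vartheta(c)=T((1+cs)\varphi)$ then satisfies

$$\vartheta(c_2)-\vartheta(c_1)\ge(\gamma-\varepsilon)(c_2-c_1),\qquad-\delta\le c_1<c_2\le\delta. \tag{12}$$

Moreover, $\psi_q$ lies in the $L^2(\varphi)$-closure of $\mathcal S$. To see this, truncate the integral

$$x\int_0^\infty e^{-\lambda x^2}\lambda^{-(1+q)/2}d\lambda=\Gamma\big(\tfrac{1-q}2\big)\operatorname{sgn}(x)|x|^q$$

at both ends, use dominated convergence, and pass to Riemann sums.

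For (ii), inequality (12) gives $E\psi s\ge E\psi_qs$ for all $s\in\mathcal S$. Hence $E(\psi-\psi_q)\psi_q\ge0$, and expanding $E\psi^2$ proves the claim. Attainment follows from Lemma 1.3.

For (i), reduce $\delta$ so that the family $(1+cs)\varphi$, $|c|\le\delta$, lies in $\mathcal U$ and has Fisher information $I(c)=E[s^2/(1+cs)]\le Es^2+\varepsilon$. Take a smooth prior density $\varpi$ on $[-\delta,\delta]$ that vanishes at the endpoints and has finite Fisher information $I_\varpi$. The van Trees inequality [6] bounds the Bayes quadratic risk for $\vartheta(c)$ from below by

$$\frac{(\int\vartheta'\varpi)^2}{n\int I\varpi+I_\varpi}\ge\frac{(\gamma-\varepsilon)^2}{n(Es^2+\varepsilon)+I_\varpi}.$$

Multiply by $n$, and let $n\to\infty$, then $\varepsilon\to0$, then $s\to\psi_q$. □

## 4. THE LEAST WEIGHTED SQUARES NEED NOT BE CONSISTENT

In this section $p=1$ and $w$ satisfies $\mathcal C1'$. Put $A_{f,b}(r)=\int_{b-r}^{b+r}f$. The population version of the left side of (2), divided by $n$, is

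$$\Psi(f,b)=\int(x-b)\,w(A_{f,b}(|x-b|))f(x)\,dx=\int_0^\infty r\,w(A_{f,b}(r))\,[f(b+r)-f(b-r)]\,dr.$$

**Lemma 4.1.** Let $f_0\in\mathcal F$ be even, with $f_0'<0$ on $(0,\infty)$. For all $f\in\mathcal F$ in a small ball around $f_0$, the function $\Psi(f,\cdot)$ has exactly one zero $T_w(f)$. If $w$ vanishes near $1$, then $T_w$ is a 0-robust centre on the translates of this ball, and it is not estimable, however small the ball.

*Proof.* The function $\Psi$ is jointly continuous, and $b\Psi(f_0,b)<0$ for $b\ne0$. Also,

$$\Big|\Psi(f,b)+b\int_0^1w\Big|\le\int|x|f(x)\,dx.$$

Hence, for any $\delta>0$ and all $f$ close enough to $f_0$, zeros exist and all lie in $(-\delta,\delta)$.

Note that $f(b+r)-f(b-r)=\partial_bA_{f,b}(r)$. Since $w$ is Lipschitz and nonincreasing, the $b$-derivative of $w(A)\partial_bA$ is almost everywhere at most $w(A)\partial_b^2A$. Thus, for $b_1<b_2$,

$$\Psi(f,b_2)-\Psi(f,b_1)\le\int_{b_1}^{b_2}\!\int_0^\infty r\,w(A_{f,b}(r))\,[f'(b+r)-f'(b-r)]\,dr\,db.$$

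The inner integral is continuous in $(f,b)$ and negative at $(f_0,0)$. So near that point $\Psi(f,\cdot)$ decreases at a rate bounded away from zero. This proves uniqueness.

If $w$ vanishes near $1$, then near $(f_0,0)$ only a bounded range $|x-b|\le r_0$ contributes to $\Psi$. With $L_w$ the Lipschitz constant of $w$,

$$|\Psi(f_1,b)-\Psi(f_2,b)|\le r_0(1+L_w)\|f_1-f_2\|_0,$$

which gives (4).

Finally, choose an odd $u\in C_c^\infty(R)$ with $\int_0^\infty r\,w(A_{f_0,0}(r))u(r)\,dr=0$ and $\int_0^\infty u\ne0$. Then $T_w(f_0+\varepsilon u)=0$ for small $\varepsilon$, while the mass of $(-\infty,0)$ varies with $\varepsilon$. So $T_w$ is not a quantile, and Theorem 2.4 applies. □

The next theorem retains every requirement of $\mathcal C2$ and covers all nonconstant weights.

**Theorem 4.2.** Let $w$ satisfy $\mathcal C1'$ and be nonconstant. Let the $\sigma_i$ be bounded away from $0$ and $\infty$, with

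$$\frac1n\sum_{i\le n}\sigma_i\to1,\qquad\limsup_{n\to\infty}\frac1n\sum_{i\le n}|\sigma_i-1|>0.$$

Then there is $f\in\mathcal F$ such that the location model satisfies $\mathcal C2$ and $\mathcal C3$, but no sequence of solutions of (2) is weakly consistent.

*Proof.* Along a subsequence, the empirical law of the $\log\sigma_i$ converges to a compactly supported $H$ which has $\int e^tdH=1$ and is not a point mass. For an even density $f_0$, write $A=A_{f_0,0}$ and

$$A_H(r)=\int A(e^{-t}r)\,dH(t),\qquad W(r)=\int e^tw(A_H(e^tr))\,dH(t).$$

Let $\alpha=\min\{u:w(u)=w(1)\}\in(0,1]$. First take $f_0$ uniform on $[-1,1]$, so that $w(A(\alpha))=w(1)$. For $t$ near the left endpoint of the support of $H$,

$$A_H(e^t\alpha)\le\alpha\int e^{t-s}dH(s)<\alpha.$$

Hence $W(\alpha)>w(A(\alpha))$. This strict inequality persists when the uniform density is convolved with a sufficiently narrow normal density. Take that convolution as $f_0$. It satisfies the assumptions of Lemma 4.1.

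The continuous functions $W$ and $w\circ A$ are different, but both equal $1$ at zero and tend to $w(1)<1$ at infinity. So $W$ is not a linear combination of $1$ and $w\circ A$. We can therefore choose $u\in C_c^\infty(0,\infty)$ with

$$\int_0^\infty ru\,dr=\int_0^\infty r\,w(A)u\,dr=0,\qquad\int_0^\infty rWu\,dr\ne0.$$

Extend $u$ as an odd function, and put $f=f_0+\varepsilon u$ with $\varepsilon>0$ small. Then $A_{f,0}=A$, the mean of $f$ is zero, and $\Psi(f,0)=0$. By Lemma 4.1 this root is unique. On the other hand,

$$\Psi(D_Hf,0)=2\varepsilon\int_0^\infty rWu\,dr\ne0.$$

Rescaling $f$ to variance one, and $A$ and $A_H$ with it, preserves the zero mean, the unique root and $\Psi(D_Hf,0)\ne0$. Thus $\mathcal C2$ and $\mathcal C3$ hold.

Take $\beta^0=0$, and suppose that solutions $b_n$ of (2) tend to $0$ in probability. Along the subsequence, the empirical distribution function of the $e_i$ converges in probability to the distribution function of $D_Hf$, by Chebyshev's inequality. The convergence is uniform because the limit is continuous. Hence

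$$\max_{i\le n}\big|w(F^{(n)}_{b_n}(|e_i-b_n|))-w(A_H(|e_i|))\big|=o_P(1).$$

The $e_i$ have bounded second moments. Dividing (2) by $n$ therefore gives

$$0=\frac1n\sum_{i\le n}e_i\,w(A_H(|e_i|))+o_P(1)=\Psi(D_Hf,0)+o_P(1),$$

a contradiction. □

**Remark 4.3.** Lemma 2.4 of [12] requires $n^{-1}\sum|\sigma_i-1|\to0$. Lemma 2.5 there invokes it under the weaker condition $n^{-1}\sum\sigma_i\to1$. Theorem 4.2 shows that the stronger condition cannot be relaxed for any nonconstant $w$, or for any scale sequence allowed by $\mathcal C2$ and $\mathcal C3$, unless the error law is restricted further.

## 5. CONCLUDING REMARKS

The failure in Theorem 4.2 is not peculiar to rank weights. By Theorem 2.4, a 0-robust centre with connected domain supports a consistency theorem of this kind only if it is a quantile. By Theorem 3.1, such a centre has efficiency at most $2/\pi$ at the normal law if $T(\varphi)=0$. Allowing the influence to grow like $|x|^q$ raises the ceiling to exactly $1/V_q$.

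These results concern the intercept, and domains that contain asymmetric densities. They do not obstruct estimation of the slopes in (1), or theorems restricted to symmetric errors. We have not classified the estimable $q$-robust centres for $q>0$.

## 6. APPENDIX

A Borel set $N$ in a separable Banach space is *Haar null* if some Borel probability measure vanishes on all translates of $N$. We also call subsets of such sets Haar null, and we identify $\varphi+\mathcal E_0$ with $\mathcal E_0$.

**Lemma A.1** (Christensen, Mankiewicz, Aronszajn; see [2, Chapter 6]). A countable union of Haar null sets is Haar null. A locally Lipschitz real function on an open subset of a separable Banach space is Gâteaux differentiable, with a bounded linear derivative, outside a Haar null set.

The following consequence of the definition is standard.

**Lemma A.2.** Let $Q$ be locally Lipschitz on an open set $O$, and suppose that $\partial_vQ\ge a$ on $O$ outside a Haar null set $N$. Then $Q(f+v)-Q(f)\ge a$ whenever the segment $[f,f+v]$ lies in $O$.

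*Proof.* We may take $N$ Borel. Let $P$ vanish on its translates, and translate $P$ so that its support contains $0$. By Fubini's theorem, for $P$-almost every $z$ we have $f+z+sv\notin N$ for almost all $s\in[0,1]$. For small such $z$, integration gives $Q(f+z+v)-Q(f+z)\ge a$. Let $z\to0$. □

**Lemma A.3.** If $T$ is 0-robust, the set of $f\in\mathcal D_+$ with $\Delta(f,T(f),\xi)=0$ for some real $\xi$ is Haar null.

*Proof.* We use the following criterion. Let $\Theta(f,y)$ be Lipschitz on a product of closed balls, with $y\in R^d$. Suppose there are a finite-dimensional subspace $V\subset\mathcal E_0$ with $\dim V>d$ and a constant $\kappa>0$ such that, within this product,

$$|\Theta(f+v,y)-\Theta(f,y)|\ge\kappa\|v\|_0,\qquad v\in V. \tag{13}$$

Two zeros $(f,y)$ and $(f+v,y')$ then satisfy $\|v\|_0\le C|y-y'|$. So the closed set $\{f:\Theta(f,y)=0\text{ for some }y\}$ meets each translate of $V$ in a Lipschitz image of a subset of $R^d$. Such an image is Lebesgue null in that translate. A nondegenerate Gaussian measure on $V$ now shows that the set is Haar null.

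By separability and Lemma A.1, it suffices to verify (13) near each relevant zero. The functions $M_\pm$, $\dot M_\pm$ and $\Delta$ are locally Lipschitz on $\mathcal E\times R^2$.

*Case 1: $M_+=M_-=0$ at $(f_0,c_0,\xi_0)$.* Take $\Theta=(M_+,M_-)$ and $y=(c,\xi)$. Since $f_0>0$, we have $\xi_0\ne0$. The constant $1$ and the real and imaginary parts of $I\{\pm(x-c_0)>0\}|x-c_0|^{i\xi_0}$ are then five linearly independent functions. Hence the linear map $\Theta(\cdot,c_0,\xi_0)$ is injective on some four-dimensional $V\subset\mathcal E_0$. By continuity, (13) holds nearby.

*Case 2: $\Delta=0$ at $(f_0,c_0,\xi_0)$ with $c_0=T(f_0)$, but $(M_+,M_-)\ne(0,0)$.* Take $\Theta(f,\xi)=\Delta(f,T(f),\xi)$. Since $\Delta(f_0,c_0,0)=f_0(c_0)>0$, again $\xi_0\neq0$. Assume that $M_-\ne0$; the other case is symmetric. Fix a neighbourhood on which (4) holds with constant $L$ and $\Delta$ is Lipschitz in $c$ with constant $C$.

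Choose a two-dimensional space $V_0\subset C_c^\infty(0,\infty)$ of functions with zero integral on which $u\mapsto\int u(x)x^{i\xi_0-1}dx$ is injective. Let $V$ consist of the functions $v(x)=u((x-c_0)/\varepsilon)$ with $u\in V_0$. Then $\|v\|_0=\varepsilon\|u\|_0$, and at $(c_0,\xi_0)$,

$$M_-(v)=\dot M_-(v)=0,\qquad|M_+(v)|\le\|v\|_0,\qquad|\dot M_+(v)|=\Big|\xi_0\int u(x)x^{i\xi_0-1}dx\Big|\ge\frac a\varepsilon\|v\|_0.$$

Here $a>0$ does not depend on $\varepsilon$. At the base point,

$$\partial_v\Delta=M_+(v)\dot M_-(f_0)-M_-(f_0)\dot M_+(v).$$

Fix $\varepsilon$ so small that this has modulus at least $(CL+2)\|v\|_0$ for all $v\in V$.

Since $V$ is finite-dimensional, on a smaller neighbourhood $\partial_v\Delta$ differs from its base value by at most $\|v\|_0$. There,

$$|\Delta(f+v,c,\xi)-\Delta(f,c,\xi)|\ge(CL+1)\|v\|_0.$$

Changing $c$ from $T(f)$ to $T(f+v)$ alters $\Delta$ by at most $CL\|v\|_0$. Thus (13) holds with $\kappa=1$. □

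**Example A.4.** Consider the location model, and allow only admissible sequences with values in $[1/\Lambda,\Lambda]$ for a fixed $\Lambda>1$. We construct a 0-robust centre which is not a quantile and is consistently estimable for these sequences.

Put $\xi=1/\log\Lambda$ and $a=|M_-(\varphi,0,\xi)|/4$. Then $a>0$, because $\Gamma((1+i\xi)/2)\ne0$. For a density $g$, write $M_\pm=M_\pm(g,c,\xi)$ and define

$$\Xi(g,c)=\frac12-\int_{-\infty}^cg+\eta\,\frac{\operatorname{Im}(M_+\overline{M_-})}{\max(|M_-|^2,a^2)}.$$

The fraction is bounded and is $\|\cdot\|_0$-Lipschitz in $g$, uniformly in $c$. It is also Lipschitz in $c$, with constant $O(\|g'\|_0)$.

Consider $g=D_Hf$, with $f$ near $\varphi$ and $H$ a probability measure on $[-\log\Lambda,\log\Lambda]$. These densities are uniformly bounded below on $[-1,1]$, and $\|g'\|_0$ is uniformly bounded. For small $\eta>0$ there is therefore a common $\kappa>0$ such that $\Xi(g,\cdot)$ has slope at most $-\kappa$ on $[-1,1]$, and $-\operatorname{sgn}(c)\,\Xi(g,c)\ge\kappa$ for $|c|\geq1$. The zero $T(f)$ of $\Xi(f,\cdot)$ thus defines a 0-robust centre on the translates of a small ball around $\varphi$.

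At $c=0$, mixing multiplies both $M_+$ and $M_-$ by $\int e^{i\xi t}dH(t)$, whose modulus is at least $\cos1>1/2$. This factor cancels in the fraction, so $\Xi(D_Hf,0)=\Xi(f,0)$. Let $\hat g_n$ be a kernel density estimate whose $L^1$ distance from the average density of the observations tends to zero in probability. When $T(f)=0$, any zero of $\Xi(\hat g_n,\cdot)$ is then consistent for $\beta^0$.

Finally, $T(\varphi)=0$, so $T$ could be a quantile only by being the median. But arbitrarily near $\varphi$ there are densities with median zero and $\operatorname{Im}(M_+\overline{M_-})\ne0$ at $c=0$. Hence $T$ is not a quantile.
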